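# Short Proofs for Learning Context Free Grammars in the Limit with a Context Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seginer's algorithm learns context free grammars from positive structural examples, given a finite set of contexts as a parameter. Seginer proved that it always converges, that a suitable parameter makes the limit correct, and that a chain of learners, each taught by the one before, reaches a learnable language in finitely many generations. We give simpler proofs of the first and third results. Both follow from one elementary fact: an infinite sequence of grammars of the kind used by the algorithm has an infinite subsequence along which the generated languages can only shrink. Stabilization is then immediate, and convergence needs a single induction on the depth of a tree. The argument also weakens the hypothesis for stabilization. It is enough that one context set is used infinitely often.

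## 1 Introduction

A structural example is a parse tree whose non-terminal labels have been erased. By Gold's theorem [6], positive examples of this kind do not suffice to identify all context free languages in the limit. Sakakibara obtained learning algorithms by allowing queries [8] and by restricting the target to reversible grammars [9]. Fernau [5] generalized the second approach to a family of learnable classes, one for each distinguishing function.

The algorithm of Seginer [10] takes as its parameter a finite *context set*. Its analysis consists of three theorems. The algorithm converges to a grammar for a language which contains the target and does not depend on the sample (Theorem 1). For suitable context sets this language is the target itself (Theorem 2). Repeated learning stabilizes to an explicitly described language (Theorem 3). We prove all three from the definitions, with the same numbering. We know of no proofs other than the original ones, and it is with these that we compare.

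In [10], convergence is proved by an induction on the levels of rules, with an induction on trees nested inside it. This shows that each truncation of the rule set stops changing and behaves correctly on all trees. Stabilization is proved by a separate argument, which constructs a limit grammar, projects it onto the context set of a late generation, and compares the projection with both the limit and that generation.

Here one lemma on sequences of rule sets (section 3) takes the place of the truncations and the projected grammar. With it, convergence has to be checked only for one tree at a time. Stabilization (section 4) takes three sentences, and the limit is identified afterwards by the criterion which also gives Theorem 2. Section 5 draws a consequence for randomly chosen context sets.

The lemma is an application of Dickson's lemma [4], whose short proof we include. Finiteness arguments of this type are familiar in learning from positive data: see Wright [11], Kobayashi and Yokomori [7] and, for the connection with well-quasi-orders, Akama [1]. From [10] we keep the definitions, the three checks made in Lemma 2, the substitution argument (C) below and the separating contexts of Theorem 2. The criterion of Lemma 3 resembles the consistency condition for Angluin's observation tables [2]. It is also related to the fiducial feature sets of Clark, Eyraud and Habrard [3], who use similar rules, without levels, to learn string languages with membership queries.

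## 2 The Learning Algorithm

We recall the definitions of [10] and record three simple properties.

Let $\Sigma$ be a finite set of terminals. A *tree* is a terminal or a *compound* tree $T=\langle T_1,\ldots,T_l\rangle$, where $l\ge1$ and the *children* $T_i$ are trees. Terminals have depth $0$, and $\mathrm{depth}(T)=1+\max_i\mathrm{depth}(T_i)$. A *context* $c$ is a tree with one leaf replaced by a hole $*$, and $c(T)$ is the result of filling the hole with $T$.

A *language* $L$ is a set of compound trees, and $\mathcal S(L)$ is the set of compound subtrees of its members. The language is *context free* if it consists of the unlabeled parse trees of a context free grammar. It then has *bounded degree*, meaning that there is a bound on the number of children of a node. For a language of bounded degree, $\mathcal S(L)$ has finitely many members of each depth.

A *context set* $\mathcal C$ is a set of contexts containing $*$. It is finite unless we say otherwise. Order $\mathcal O=2^{\mathcal C}\cup\Sigma$ by inclusion on $2^{\mathcal C}$, each terminal being comparable only with itself. A *labeling* is a map from trees to $\mathcal O$ which fixes the terminals and sends compound trees to subsets of $\mathcal C$. Labelings are compared pointwise. For a labeling $f$ and compound trees $S,T$, we write $S\preceq_f T$ if they have the same number of children and
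$$\mathrm{depth}(S)\le\mathrm{depth}(T),\qquad f(S_i)\le f(T_i)\ \text{ for all } i.$$

A *rule* $(y|x_1,\ldots,x_l)_d$ has a *head* $y\subseteq\mathcal C$, a *body* $x_1,\ldots,x_l\in\mathcal O$ and a *level* $d\in\mathbb N$. A rule set $\mathcal R$ defines a labeling $\mathrm{ctx}^{\mathcal R}$ by recursion. The rule above *applies* to $T=\langle T_1,\ldots,T_l\rangle$ if $d\le\mathrm{depth}(T)$ and $x_i\le\mathrm{ctx}^{\mathcal R}(T_i)$ for all $i$, and $\mathrm{ctx}^{\mathcal R}(T)$ is the union of the heads of the rules of $\mathcal R$ which apply to $T$. The language $L(\mathcal R)$ consists of the compound trees whose label contains $*$.

Rules with bodies of equal length are ordered by
$$(y|x_1,\ldots,x_l)_d\le(z|w_1,\ldots,w_l)_k\iff y\supseteq z,\ \ d\le k,\ \ x_i\le w_i\text{ for all }i.$$
We then say that the first rule is *below* the second.

**(A)** *If each rule of $\mathcal R'$ has a rule of $\mathcal R$ below it, then $\mathrm{ctx}^{\mathcal R'}\le\mathrm{ctx}^{\mathcal R}$.* This follows by induction on depth, since the lower rule applies whenever the higher one does and its head is at least as large. In particular, discarding the non-minimal rules of a set does not change its labeling. (Only finitely many rules lie below a given one, so each rule of the set has a minimal one below it.)

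**(B)** *If $f=\mathrm{ctx}^{\mathcal R}$ and $S\preceq_f T$, then $f(S)\subseteq f(T)$.* Indeed, a rule which applies to $S$ applies to $T$.

**(C)** *If $f=\mathrm{ctx}^{\mathcal R}$, $f(S)\subseteq f(T)$ and $\mathrm{depth}(S)\le\mathrm{depth}(T)$, then $c(S)\in L(\mathcal R)$ implies $c(T)\in L(\mathcal R)$ for every context $c$.* To see this, use (B) at each node on the way from the hole to the root.

The algorithm stores *pre-rules* $(y|S)$, where $y\subseteq\mathcal C$ and $S$ is a compound tree. A set $\mathcal P$ of pre-rules determines a labeling $f$ by
$$f(T)=\bigcup\{y:(y|S)\in\mathcal P,\ S\preceq_f T\}.\tag{1}$$
This recursion has exactly one solution, because its right side uses $f$ only on trees shallower than $T$. The *projection* of $(y|S)$ is the rule $(y|f(S_1),\ldots,f(S_l))_{\mathrm{depth}(S)}$. The projections form the rule set $\mathcal R$ of $\mathcal P$, and (1) says that $\mathrm{ctx}^{\mathcal R}=f$.

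Initially $\mathcal P$ is empty. For each sample tree the algorithm makes one *step* for every way of writing that tree as $c(S)$ with $S$ compound, taking shallower $S$ first. The step for $(c,S)$ is as follows.

1. If some current rule applies to $S$ and its head includes $\mathcal C\cap\{c\}$, end the step.
2. Otherwise, enlarge the head of the stored pre-rule for $S$ by $\mathcal C\cap\{c\}$. If there is no such pre-rule, store $(\mathcal C\cap\{c\}|S)$.
3. Recompute the rule set, and discard the pre-rules whose projections are not minimal in it.

By (A), the discarding in operation 3 changes neither the labeling nor the remaining projections.

## 3 Convergence of the Algorithm

Fix a language $L$ and a context set $\mathcal C$. The true distribution of a compound tree is given by the labeling
$$h(T)=\{c\in\mathcal C:c(T)\in L\}.$$
Let $g$ be the labeling and $\hat{\mathcal R}^L$ the rule set determined by the pre-rules $(h(S)|S)$, $S\in\mathcal S(L)$. Write $\mathcal R^L$ for the minimal rules of $\hat{\mathcal R}^L$, and $L^{\mathcal C}$ for the language which both sets generate. Since $h(S)$ is empty for compound $S\notin\mathcal S(L)$, equation (1) becomes
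$$g(T)=\bigcup\{h(S):S\preceq_g T\}.\tag{2}$$
Taking $S=T$ gives $h\le g$, and hence $L\subseteq L^{\mathcal C}$.

A *sample* is an infinite sequence of members of $L$, repetitions allowed. It is *class fat* if, for each $(y|x_1,\ldots,x_l)_d\in\mathcal R^L$ and each $c\in y$, infinitely many of its terms have the form $c(S)$, where $S=\langle S_1,\ldots,S_l\rangle$ has depth $d$ and $g(S_i)=x_i$ for all $i$. If the rule applies to $T$, then these trees satisfy $S\preceq_g T$. So on a class fat sample,
$$\text{if } c\in g(T),\text{ then infinitely many steps treat a pair }(c,S)\text{ with }S\preceq_g T.\tag{3}$$

The first lemma is the one on which both main proofs rest. It does not involve the algorithm.

**Lemma 1.** *Let $\mathcal R_0,\mathcal R_1,\ldots$ be rule sets over one finite context set, with a common bound on the length of bodies. Then there are indices $n_0<n_1<\cdots$ such that $\mathrm{ctx}^{\mathcal R_{n_0}}\ge\mathrm{ctx}^{\mathcal R_{n_1}}\ge\cdots$.*

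*Proof.* Call the head and body of a rule its *shape*. There are finitely many shapes. Let $m_n(s)\in\mathbb N\cup\{\infty\}$ be the least level at which the shape $s$ occurs in $\mathcal R_n$, with $\infty$ if it does not occur. Every infinite sequence in $\mathbb N\cup\{\infty\}$ has a non-decreasing infinite subsequence: repeatedly choose a least term among those after the last one chosen. Passing to a subsequence once for each shape, we make every $m_n(s)$ non-decreasing in $n$. Each rule of a later set now has a rule of the same shape below it in every earlier set, and (A) applies. $\square$

Now let $L$ have bounded degree, run the algorithm on a class fat sample, and let $f_n$ be its labeling after $n$ steps. Every stored pre-rule $(y|S)$ has $S\in\mathcal S(L)$ and $y\subseteq h(S)$, because it was read off members of $L$.

**Lemma 2.** *For each tree $T$, $f_n(T)=g(T)$ for all sufficiently large $n$.*

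*Proof.* We use induction on depth, the case of a terminal being trivial. The children of $T$ and the members of $\mathcal S(L)$ shallower than $T$ are finitely many, so there is an $m$ such that $f_n=g$ on all of them for $n\ge m$. For such $n$, (1) reads
$$f_n(T)=\bigcup\{y:(y|S)\text{ is stored at step }n,\ S\preceq_g T\},$$
and this holds whether we take the pre-rules before or after the discarding in that step.

By (2), $f_n(T)\subseteq g(T)$. Since operation 2 only adds pre-rules or enlarges heads, $f_n(T)\subseteq f_{n+1}(T)$. Finally, let $c\in g(T)$. By (3), some step $n>m$ treats a pair $(c,S)$ with $S\preceq_g T$, and so with $S\preceq_{f_n}T$. That step ensures $c\in f_n(S)$, so $c\in f_n(T)$ by (B). Thus $f_n(T)$ increases to the finite set $g(T)$. $\square$

**Theorem 1.** *Let $L$ be a context free language, or any language of bounded degree, and let $\mathcal C$ be a finite context set. On every class fat sample of $L$, the rule set of the algorithm is eventually equal to a fixed set $\mathcal R$, and $L\subseteq L(\mathcal R^L)=L(\mathcal R)$.*

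*Proof.* There is an $N$ such that $f_n\ge g$ for all $n\ge N$. Otherwise Lemma 1, applied to the indices where this fails, gives $f_{n_0}\ge f_{n_1}\ge\cdots$, and then $f_{n_0}\ge g$ by Lemma 2, a contradiction.

After step $N$, a step for $(c,S)$ with $c\in\mathcal C$ changes nothing, since $c\in h(S)\subseteq g(S)\subseteq f_n(S)$. A step with $c\notin\mathcal C$ can only add a pre-rule with empty head, which has no effect on (1). So the labeling is constant from step $N$ on, and by Lemma 2 it is $g$. The hypothesized language is therefore $L(\mathcal R^L)$, which contains $L$.

It remains to see that the additions with empty head stop. Projections no longer change, and a rule is discarded only in favor of one below it. Once $(\emptyset|x_1,\ldots,x_l)_d$ has been added, operation 1 therefore blocks every later addition with this body and level at least $d$. So each of the finitely many bodies is added only finitely often. $\square$

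To recognize when the limit is correct, we use the uniqueness of the solution of (2). The definitions of $h$, $g$ and $\hat{\mathcal R}^L$ make sense for an infinite context set too, and the next lemma allows one.

**Lemma 3.** *Suppose that $S\preceq_h T$ always implies $h(S)\subseteq h(T)$. Then $\hat{\mathcal R}^L$ consists of the rules $(h(S)|h(S_1),\ldots,h(S_l))_{\mathrm{depth}(S)}$, $S\in\mathcal S(L)$, and it generates $L$.*

*Proof.* The hypothesis and $T\preceq_h T$ give $h(T)=\bigcup\{h(S):S\preceq_h T\}$. So $h$ solves (2), and $g=h$. Both claims follow, since $*\in h(T)$ exactly when $T\in L$. $\square$

**Theorem 2.** *Let $\mathcal L$ be a finite family of context free languages. There is a finite context set $\mathcal C^{\mathcal L}$ such that $L^{\mathcal C}=L$ whenever $L\in\mathcal L$ and $\mathcal C\supseteq\mathcal C^{\mathcal L}$ is finite.*

*Proof.* For $L\in\mathcal L$ and compound $T$, let $C_L(T)$ be the set of all contexts $c$ with $c(T)\in L$. It depends only on which non-terminals of a grammar for $L$ derive $T$, so there are finitely many such sets. For each ordered pair of them with non-empty difference, choose a context in the difference. These contexts and $*$ form $\mathcal C^{\mathcal L}$.

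Let $L\in\mathcal L$, $\mathcal C\supseteq\mathcal C^{\mathcal L}$ and $S\preceq_h T$. For each $i$, either $S_i$ and $T_i$ are the same terminal, or $h(S_i)\subseteq h(T_i)$ and hence $C_L(S_i)\subseteq C_L(T_i)$. If $c(S)\in L$, we can thus replace the $S_i$ by the $T_i$ one at a time without leaving $L$. So $h(S)\subseteq h(T)$, and Lemma 3 applies. $\square$

## 4 Stabilizing to a Learnable Language

Given a context free language $L$ and finite context sets $\mathcal C_0,\mathcal C_1,\ldots$, the *generations* of $L$ are
$$L^{(0)}=L,\qquad L^{(n+1)}=(L^{(n)})^{\mathcal C_n}.$$
They form an increasing sequence. Put $M=\bigcup_n L^{(n)}$ and $\mathcal C_\infty=\bigcup_n\mathcal C_n$, and let $h^\infty$ be the labeling with $h^\infty(T)=\{c\in\mathcal C_\infty:c(T)\in M\}$ for compound $T$. The limit language $L^\infty$ of [10] is the one generated by the rules
$$(h^\infty(S)|h^\infty(S_1),\ldots,h^\infty(S_l))_{\mathrm{depth}(S)},\qquad S\in\mathcal S(M).$$

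The analysis in [10] takes the number of trees of each depth to be finite. This amounts to fixing a bound $b$ on the degree of $L$ and ignoring trees of larger degree. We adopt this convention, under which Theorem 1 describes the learner of every generation. At the end of the section we show that Theorem 3 also holds without it.

**Theorem 3.** *Suppose that some context set occurs infinitely often among the $\mathcal C_n$, as must happen when $\mathcal C_\infty$ is finite. Then there is an $N$ such that $L^{(n)}=L^\infty$ for all $n\ge N$.*

*Proof.* Apply Lemma 1 to the rule sets $\hat{\mathcal R}^{L^{(n)}}$ for which $\mathcal C_n$ is the recurring set. It gives an infinite subsequence of generations, each contained in the one before. Since the whole sequence is increasing, there is an $N$ with $L^{(n)}=M$ for all $n\ge N$.

To identify $M$, let $g$ and $h$ be the labelings for $M$ and $\mathcal C_N$. As $M^{\mathcal C_N}=M$, properties (B) and (C) show that, for every context $c$,
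$$S\preceq_g T\ \text{ and }\ c(S)\in M\quad\Longrightarrow\quad c(T)\in M.\tag{4}$$
Every set in the union (2) is therefore contained in $h(T)$, so $g(T)=h(T)=h^\infty(T)\cap\mathcal C_N$ for compound $T$. Consequently $S\preceq_{h^\infty}T$ implies $S\preceq_g T$, which by (4) implies $h^\infty(S)\subseteq h^\infty(T)$. Lemma 3, for $M$ and $\mathcal C_\infty$, gives $L^\infty=M$. $\square$

*Remark.* If all trees are admitted, later generations may have unbounded degree, because an entry $\emptyset$ in a body matches any compound tree. Theorem 3 remains true. Call a tree *wide* if its root has more than $b$ children, and allow additional rules $(y|\cdot)_d$ which apply to every wide tree of depth at least $d$. They contribute finitely many shapes, so Lemma 1 holds with the same proof. The degree bound was used only for that lemma. It is therefore enough to replace the rules of $\hat{\mathcal R}^{L^{(n)}}$ with bodies longer than $b$ by rules of the new kind.

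We do so while proving by induction that, for wide $S,T$ with $\mathrm{depth}(S)\le\mathrm{depth}(T)$, $c(S)\in L^{(n)}$ implies $c(T)\in L^{(n)}$. This is vacuous for $n=0$. Assume it for $n$, and let $g,h$ be the labelings for $L^{(n)}$ and $\mathcal C_n$. Then $h(S)\subseteq h(T)$ for such $S,T$, so (2) gives $g=h$ on wide trees. The rules $(h(S)|\cdot)_{\mathrm{depth}(S)}$, with $S$ wide, give wide trees exactly these labels, so they are the required replacement. Moreover $g(S)\subseteq g(T)$ for such $S,T$, and (C) gives the statement for $n+1$.

## 5 Choosing the Context Set

Seginer proposes taking the most frequent contexts in an initial part of the sample. This makes the context set chosen for a language $K$ a random variable $X(K)$. We assume that, given the earlier choices, $\mathcal C_n$ has the distribution of $X(L^{(n)})$.

In [10], $X(K)$ is required to lie inside a fixed finite set with probability 1. This excludes a learner who may, however rarely, meet an atypical sample and select an arbitrarily large context. The weaker hypothesis of Theorem 3 covers such a learner.

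**Corollary 1.** *Suppose there are a finite set $\mathcal C_{\max}$ and an $\varepsilon>0$ such that $P(X(K)\subseteq\mathcal C_{\max})\ge\varepsilon$ for every $K$. Then, with probability 1, the generations stabilize to a language $M$ such that $M^{\mathcal C}=M$ whenever $P(X(M)=\mathcal C)>0$.*

*Proof.* The probability that none of $m$ given consecutive choices lies inside $\mathcal C_{\max}$ is at most $(1-\varepsilon)^m$. So with probability 1 infinitely many choices lie inside it. One of its subsets then recurs infinitely often, and Theorem 3 applies.

Now fix $N$ and a language $K$ for which $p=P(K^{X(K)}\ne K)$ is positive. The probability that $L^{(N)}=\cdots=L^{(N+m)}=K$ is at most $(1-p)^m$, so the sequence stays at $K$ from generation $N$ on with probability 0. Only countably many pairs $(N,K)$ can occur, since there are countably many finite sequences of finite context sets. Hence with probability 1 the limit is not such a $K$. $\square$

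## 6 Conclusion

Over a fixed context set and degree bound, the labeling defined by a grammar depends on finitely many numbers, the least level of each rule shape, and raising these numbers can only shrink it. Such labelings cannot approach a limit from below forever. This one fact ends the updates of a single learner and also ends the drift of a language across generations. The proof of stabilization uses nothing about the learners except the form of their grammars and the fact that each generation contains the previous one, so it applies to any variant of the algorithm with these two properties. It gives no bound on the number of generations.
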